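# Support points of non-convex interval predictors: rectifiers, sigmoids and sinusoids

Claude

*Autonomous unpublished manuscript*

Abstract— **The *a-posteriori* theory of non-convex scenario optimization was motivated by interval predictors whose central line is a sigmoid network or a sum of tunable sinusoids. We ask for which central lines the number of support points really escapes an *a-priori* bound. The input is scalar and the width is constant. For a network with $p$ rectifiers and a direct linear term, and data in general position, we single out a global minimizer that is determined by at most $2p+3$ data points, the number of optimization variables. Its violation probability obeys the same sharp bound as that of a convex program. The situation is opposite for two or more sigmoids, and for one or more sinusoids with frequencies in $[0,\Omega]$. For these classes there are data densities, depending on the sample size $N$, under which exact minimization needs at least order $N/\ln N$ support points, and others under which its violation probability is at least $(\ln N)/(3N)$.**

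## I. INTRODUCTION

An Interval Predictor Model (IPM), [6], assigns to every input an interval for the output. Given data $(u_i,y_i)\in\mathbb R^2$ and a class $\mathcal G$ of central lines, an IPM of constant width is identified by the program

$$\min_{g\in\mathcal G,\ h\ge0}\ h\qquad\text{subject to } |y_i-g(u_i)|\le h,\quad i=1,\dots,N.\tag{1}$$

When $\mathcal G$ is a linear space and (1) has $d$ variables, at most $d$ data points determine the solution. For independent, identically distributed data, the probability $\mathsf V$ of a wrong prediction then satisfies

$$\mathsf P^N\{\mathsf V>\varepsilon\}\le\sum_{i=0}^{d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i},\tag{2}$$

see [7], [13]. This lets one choose $N$ before the experiment.

Campi, Garatti and Ramponi, [8], wanted more flexible central lines, and named two families:

$$\sum_{k=1}^p\alpha_k\sigma(a_ku+b_k)+c,\qquad\qquad\sum_{k=1}^p\alpha_k\sin(\omega_ku+\phi_k),\tag{3}$$

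with $\sigma(x)=1/(1+e^{-x})$. A non-convex program may have any number of support points, so they judged reliability after counting them. This leaves open whether the count is unbounded for the models (3) themselves, and whether that is the unavoidable price of tunable basis functions.

We show that the answer depends on the activation function. Replace $\sigma$ by the rectifier $x_+=\max\{x,0\}$ and add a direct linear term. The class is still non-convex, yet for data in general position a suitably chosen global minimizer satisfies (2) unchanged. For the models (3), with at least two sigmoids or with bounded frequencies, neither a bound on the support points nor an inequality like (2) holds for global minimizers, whatever the value of $d$. The cause is a fold in the interpolation map, which we turn into a general criterion.

The sharpest general results for non-convex programs, [12], [5], take the support size, or a bound on it, as given. *A-priori* results are available for finite unions of convex programs, [18], and for constraints that separate decision and uncertainty, [11]. Networks with free thresholds have neither structure. For them, the best *a-priori* guarantee we know of comes from VC theory, [1], and has order $(\ln N)/N$ for fixed $p$. We replace it by the exact worst case for rectifiers, and show that its order cannot be improved for global minimizers in (3). Earlier programs with unbounded support, e.g. in [15], [2], have constraints designed for that purpose.

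Some of our tools are borrowed. The sweep of Section III-A is a version of the greedy methods of [17], [16], and efficient minimax fitting of broken lines is known, [14]. The classical alternation conditions for free knots are either necessary or sufficient, see [19], [20]. What we add is an alternation pattern that is realized by exactly one fit and certifies its global optimality. The passage from this fact to (2) uses the moment argument of [7], with random labels in the manner of [4]. The coupon-collector argument in Section III-D follows [3].

Section II states the results and Section III proves them. Section IV applies them to specific models, including (3).

## II. SUPPORT POINTS OF NON-CONVEX IPMs

The data are drawn independently from a probability $\mathsf P$ on $\mathbb R^2$. The *layer* $(g,h)$ is the set $\{(u,y):|y-g(u)|\le h\}$, and its *violation probability* $\mathsf V$ is the probability of its complement. We write $h^*$ for the infimum in (1). As in [8], a *support set* for an algorithm is a subset of the data from which the algorithm returns the same layer. If the algorithm minimizes exactly, a support set has the same $h^*$ as the whole data set.

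### A. Rectifier networks

Let $\mathcal R_p$ be the class of functions

$$g(u)=c_0+c_1u+\sum_{k=1}^p\alpha_k(u-t_k)_+ ,$$

for which (1) has $d:=2p+3$ variables. These are the continuous piecewise affine functions, or *broken lines*, with at most $p$ knots. The *sign* of a knot is the sign of the change of slope there.

*Definition 1:* The data are in *general position* if their inputs are distinct, no three points are collinear, and for each $h>0$ there is at most one pair $(T,\ell)$, formed by a triple $T$ of data points and an affine function $\ell$, such that $|y_i-\ell(u_i)|=h$ for all $i\in T$. ∎

*Assumption 1:* For every $N$, the data are almost surely in general position. ∎

*Remark 1:* Let $\lambda_i$, $i\in T$, be the weights of the second divided difference on a non-collinear triple $T$. There are three pairs $(T,\ell)$ as above, with $h=|\sum_i\lambda_iy_i|/(2|\lambda_j|)$, $j\in T$. The squares of these quantities are distinct nonzero rational functions of the data, so Assumption 1 holds whenever $\mathsf P$ has a density. It also holds if $u$ has a density and $y=u^2$, because the quantities become $\frac12|(u_j-u_i)(u_j-u_k)|$. ∎

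Suppose that $g$ has exactly $p$ knots $t_1<\dots<t_p$, with signs $\kappa_1,\dots,\kappa_p$. For $j=0,\dots,p$, *piece* $j$ is the closed interval between $t_j$ and $t_{j+1}$, where $t_0=-\infty$ and $t_{p+1}=\infty$. A data point is a *contact of sign* $e\in\{\pm1\}$ if $y_i-g(u_i)=eh$. A contact at a knot belongs to two pieces.

*Definition 2:* A layer $(g,h)$ with $h>0$ and exactly $p$ knots is *pinned* if it contains the data and, for some $m\in\{0,\dots,p\}$:

1. piece $m$ has three contacts with alternating signs;
2. each piece $j<m$ has two contacts whose signs, from left to right, are $\kappa_{j+1},-\kappa_{j+1}$;
3. each piece $j>m$ has two contacts whose signs, from left to right, are $-\kappa_j,\kappa_j$. ∎

*Theorem 1:* Let $\mathcal G=\mathcal R_p$ and let the data be in general position. The minimum in (1) is attained, and $h^*>0$ if $N\ge d$. Whenever $h^*>0$:

(i) there is exactly one pinned layer, and it is a global minimizer of (1);

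(ii) this layer has at most $d$ contacts, and it is the pinned layer of every subset of the data that contains them. ∎

Program (1) may have many minimizers, and Definition 2 is our rule for choosing one. With this rule, the points on the boundary of the IPM form a support set. The proof also computes the pinned layer with a number of arithmetic operations polynomial in $N$.

*Theorem 2:* Under Assumption 1, for all $N\ge d$ and $\varepsilon\in(0,1)$, the pinned layer satisfies (2) with $d=2p+3$. Equality holds if $u$ has a density and $y=u^2$. ∎

### B. Classes that fold

*Definition 3:* A smooth map $F=(F_1,\dots,F_n)$ on an open subset of $\mathbb R^n$ *folds* if there is a simple arc along which $(F_1,\dots,F_{n-1})$ is constant and has rank $n-1$, while $F_n$ is not monotone. ∎

From now on, *definable* means definable in a fixed o-minimal expansion of the real field, [9]. One such structure contains the exponential function and all analytic functions restricted to compact boxes, [10]. This covers our applications.

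*Theorem 3:* Let $\mathcal G=\{g_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^n$, the function $g_\theta(u)$ is analytic on $\mathbb R^n\times\mathbb R$, and its restriction to $\Theta\times[-1,1]$ is definable. Let $O\subseteq\Theta$ be an open subset of $\mathbb R^n$ on which the $\partial g_\theta/\partial\theta_i$ are linearly independent functions of $u$. Suppose that, for some $v_1,\dots,v_n\in(-1,1)$, the map

$$\theta\mapsto(g_\theta(v_1),\dots,g_\theta(v_n))\tag{4}$$

folds on $O$. Then there are probabilities $\mathsf P_N,\mathsf P'_N$ with densities on $[-1,1]\times\mathbb R$, and numbers $\gamma_N>0$, such that the following hold with probability tending to one as $N\to\infty$.

(a) For $N$ points drawn from $\mathsf P_N$, every subset with the same $h^*$ has at least $\lfloor N/(4\ln N)\rfloor$ elements.

(b) For $N$ points drawn from $\mathsf P'_N$, every feasible layer with $h\le h^*+\gamma_N$ has $\mathsf V\ge(\ln N)/(3N)$. ∎

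*Corollary 1:* Conclusions (a) and (b) hold for the sigmoid networks in (3), for every $p\ge2$. They also hold for the sums of sinusoids in (3) with $\omega_k\in[0,\Omega]$, for every $p\ge1$ and $\Omega>0$. ∎

For fixed $d$, the right-hand side of (2) tends to zero at $\varepsilon=(\ln N)/(3N)$. Hence (b) rules out (2) for every choice among global minimizers. These are worst-case statements, and they do not apply to a sub-optimal solver such as the one used in the examples of [8]. We do not treat the case of a single sigmoid.

## III. PROOFS OF THE MAIN RESULTS

### A. Triples and the sweep

Order the data so that $u_1<\dots<u_N$. The *span* of a triple $T=(a,b,c)$, $a<b<c$, is the open interval $(u_a,u_c)$. Writing $u_b=\mu u_a+(1-\mu)u_c$, set

$$D(T)=\tfrac12\big(\mu y_a+(1-\mu)y_c-y_b\big).$$

Subtracting an affine function from the outputs leaves $D(T)$ unchanged. The *sign* of $T$ is that of $D(T)$. A family of triples with $D\neq0$ is *separated* if any two members of equal sign have disjoint spans.

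*Lemma 1:* Let a layer $(g,h)$ contain $T$, where $g$ is a broken line with no knot of sign $\kappa$ in the span of $T$. Then $\kappa D(T)\le h$. In case of equality, $g$ is affine on the span and the residuals $y_i-g(u_i)$ on $T$ are $\kappa(h,-h,h)$.

*Proof:* Split $\kappa D(T)$ into the contribution of $g$ and that of the residuals. Since $\kappa g$ is concave on the span, the first is at most $0$, with equality only if $g$ is affine there. The second is at most $h$, with equality only for the stated residuals. ∎

Consequently, a separated family of $q$ triples with $|D|>h$ forces at least $q$ knots at half-width $h$.

Fix $h\ge0$. *Condition* $(i,e)$ on a function $\ell$ is the inequality $e(y_i-\ell(u_i))\le h$. A *line* is an affine function.

*Lemma 2:* Let $\mathcal C$ be a set of conditions that no line satisfies. There are a line $\ell$, a sign $\kappa$ and indices $a<b<c$ such that:

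- $\ell$ satisfies all conditions of $\mathcal C$ with index less than $c$;
- $(a,\kappa)$ and $(b,-\kappa)$ belong to $\mathcal C$ and hold with equality;
- $(c,\kappa)$ belongs to $\mathcal C$ and is violated.

These properties determine $\ell$, $\kappa$ and $c$.

*Proof:* For $a<b<c$ there is $\nu>0$ such that every line satisfies

$$\ell(u_c)=(1+\nu)\ell(u_b)-\nu\ell(u_a).\tag{5}$$

Let $c$ be the least index for which the conditions of $\mathcal C$ with index at most $c$ are incompatible. The lines satisfying those with smaller index form a nonempty polyhedron $Q$. Their values at $u_c$ form an interval, so they all violate the same condition $(c,\kappa)\in\mathcal C$.

Let $\ell$ maximize $\kappa\ell(u_c)$ on $Q$. By linear programming duality in dimension two, the objective is a positive combination of the outward normals of at most two active conditions. Two distinct indices $a<b$ are needed, and (5) shows that the signs are $\kappa,-\kappa$.

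Conversely, suppose the three properties hold. By (5), a line $\ell'$ satisfying $(a,\kappa)$ and $(b,-\kappa)$ has $\kappa\ell'(u_c)\le\kappa\ell(u_c)$, with equality only if $\ell'=\ell$. Thus $c$ and $\kappa$ are those constructed above, and $\ell$ is the unique maximizer. ∎

The *sweep* starts from the set $\mathcal C_0$ of all conditions and proceeds as follows for $j=0,1,\dots$

1. If some line satisfies $\mathcal C_j$, call it $\ell_j$, set $q=j$ and stop.
2. Otherwise, obtain $\ell_j,\kappa_{j+1},a_j,b_j,c_j$ from Lemma 2 and set
$$\mathcal C_{j+1}=\{(i,-\kappa_{j+1}):i\ge b_j\}\cup\{(i,\kappa_{j+1}):i\ge c_j\}.$$

*Lemma 3:* The sweep stops, and $\ell_0,\dots,\ell_q$ are the successive lines of a broken line $g$ whose knots have signs $\kappa_1,\dots,\kappa_q$. The layer $(g,h)$ contains the data. For $j<q$, the points $a_j,b_j$ lie in piece $j$. The $q$ triples $(a_j,b_j,c_j)$ are separated and have $|D|>h$.

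*Proof:* For $j\ge1$, one of the two equalities at $a_j,b_j$ has sign $\kappa_j$. Hence $c_{j-1}\le b_j<c_j$, and the sweep stops. It also follows that

$$\ell_j\text{ satisfies both conditions at every index }i\text{ with }b_j\le i<c_j.\tag{6}$$

The line $\ell_{j+1}$ satisfies $(b_j,-\kappa_{j+1})$ and $(c_j,\kappa_{j+1})$. So $\kappa_{j+1}(\ell_{j+1}-\ell_j)$ is nonpositive at $u_{b_j}$ and positive at $u_{c_j}$. The two lines therefore cross at some $t_{j+1}\in[u_{b_j},u_{c_j})$, with a change of slope of sign $\kappa_{j+1}$. The crossing points increase strictly, which defines $g$.

Let $u_i$ lie in piece $j$. The conditions at $i$ that belong to $\mathcal C_j$ are satisfied by $\ell_j$. The only other possibility is a condition $(i,\kappa_j)$ with $b_{j-1}\le i<c_{j-1}$. It is satisfied by $\ell_{j-1}$ because of (6), and then by $\ell_j$ because $\kappa_j(\ell_j-\ell_{j-1})\ge0$ on piece $j$. Thus the layer contains the data.

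We know that $u_{b_j}\le t_{j+1}$. Suppose that $u_{a_j}<t_j$. Then $b_{j-1}\le a_j<c_{j-1}$, and the equality at $a_j$ has sign $-\kappa_j$. By (6), $\ell_{j-1}$ satisfies this condition. Since $\kappa_j(\ell_j-\ell_{j-1})<0$ at $u_{a_j}$, the line $\ell_j$ satisfies it strictly, a contradiction.

Finally, the residuals of $\ell_j$ give $\kappa_{j+1}D(a_j,b_j,c_j)>h$. If the triples numbered $j<k$ have equal signs, then $a_k\ge c_j$. For $k=j+1$ this is the definition of $\mathcal C_{j+1}$, and otherwise $a_k\ge b_{k-1}\ge c_{k-2}\ge c_j$. ∎

Lemmas 1 and 3 show that the minimum in (1) over $\mathcal R_p$ is attained and equals

$$h^*=\max_{\mathcal T}\ \min_{T\in\mathcal T}|D(T)|,\tag{7}$$

where $\mathcal T$ ranges over the separated families of $p+1$ triples. If there is no such family, $h^*=0$.

### B. Proof of Theorem 1

If $N\ge2p+3$, the triples $(1,2,3),(3,4,5),\dots$ show that $h^*>0$.

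*Existence.* Let $h=h^*>0$ and let $\mathcal T$ attain (7). By general position, exactly one member $T_0$ has $|D(T_0)|=h$. The other $p$ members force $p$ knots at half-width $h$. A minimizer has no further knots, so by separation it has none with the sign of $T_0$ in the span of $T_0$. By Lemma 1, all minimizers coincide on this span with one line, for which $T_0$ consists of three alternating contacts.

Let $g^L$ be produced by the sweep at $h$, and $g^R$ by the sweep run from right to left. Both are minimizers, by Lemma 3 and (7). Join the left part of $g^L$ to the right part of $g^R$ inside the span of $T_0$. The resulting layer contains the data, and so does the one joined the other way round. Each of the two central lines has at least $p$ knots, and together they have $2p$, so each has exactly $p$. By Lemma 3 and its mirror image, the first layer is pinned.

This construction takes polynomially many operations, since $h^*$ is found by running the sweep at the values $|D(T)|$.

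*Number of contacts.* Now let $(g,h)$ be any pinned layer, with knots $t_j$, signs $\kappa_j$ and lines $L_0,\dots,L_p$. By general position, exactly three data points are at vertical distance $h$ from $L_m$, and at most two from any other line. No $L_j$ with $j\ne m$ equals $L_m$: adjacent pieces have different slopes, and a non-adjacent piece would supply two more such points. So piece $m$ has exactly three contacts and every other piece exactly two. There are at most $2p+3$ in all.

*Optimality.* For $1\le j\le m$, let $x_j$ be the leftmost contact of sign $\kappa_j$ in piece $j$. It is not located at $t_j$, because the rightmost contact of piece $j-1$ has sign $-\kappa_j$. Let $T_j$ consist of the two contacts of piece $j-1$ and $x_j$. Its residuals with respect to $L_{j-1}$ are $\kappa_j(h,-h,h')$ with $h'>h$, so $\kappa_jD(T_j)>h$. Define $T_j$ for $m<j\le p$ by the mirror construction at $t_j$. Let $T_0$ be the three contacts of piece $m$, so that $|D(T_0)|=h$.

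In each of these $p+1$ triples, the endpoints are consecutive among the contacts that have the sign of the triple. Hence two spans of equal sign are either disjoint or identical. The span of $T_j$, $j\ge1$, contains the single knot $t_j$, and that of $T_0$ contains no knot. The family is therefore separated, and (7) gives $h^*\ge h$.

*Uniqueness.* Every pinned layer thus has $h=h^*$. Fix a run of the sweep at $h^*$. We prove by induction that, for $j\le m$:

$(H_j)$ The sweep reaches stage $j$. The contacts of piece $j$, with their signs, are conditions in $\mathcal C_j$. The line $L_j$ satisfies all conditions of $\mathcal C_j$ with input at most $t_{j+1}$.

Statement $(H_0)$ is clear. Assume $(H_j)$ with $j<m$. Piece $j$ has contacts of both signs, so $\mathcal C_j$ contains every condition to the right of $t_{j+1}$. On piece $j+1$ we have $\kappa_{j+1}(g-L_j)\ge0$, with strict inequality away from $t_{j+1}$. Thus $L_j$ satisfies all conditions of sign $-\kappa_{j+1}$ on that piece, and violates $(x_{j+1},\kappa_{j+1})$.

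The first condition of $\mathcal C_j$ violated by $L_j$ therefore has sign $\kappa_{j+1}$ and input in $(t_{j+1},u_{x_{j+1}}]$. By Lemma 2, the sweep selects $\ell_j=L_j$, the sign $\kappa_{j+1}$, and the index of that condition as $c_j$. The points $a_j,b_j$ are the contacts of piece $j$, since no other data point is at distance $h$ from $L_j$.

As $u_{b_j}\le t_{j+1}$ and $c_j\le x_{j+1}$, the contacts of piece $j+1$ belong to $\mathcal C_{j+1}$. The line $L_{j+1}$ satisfies all conditions on its own piece. A condition of $\mathcal C_{j+1}$ to the left of $t_{j+1}$ has sign $-\kappa_{j+1}$ and lies in piece $j$, where $\kappa_{j+1}(L_{j+1}-g)\le0$. So it is satisfied too, and $(H_{j+1})$ holds.

By $(H_m)$, the conditions of $\mathcal C_m$ up to the third contact of piece $m$ are compatible, so $\ell_m$ satisfies them. By (5), the three alternating conditions force $\ell_m=L_m$. Hence $L_0,\dots,L_m$ are the lines of the sweep, up to the first one that is at distance $h$ from three data points. The sweep from right to left determines $L_m,\dots,L_p$ in the same way. This proves (i).

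A pinned layer remains pinned when points other than its contacts are removed. Together with (i) and the count above, this proves (ii). ∎

### C. Proof of Theorem 2

Give each data point an independent label, uniform on $[0,1]$. In a sample of size $n\ge d$, define the *basis* to be the contacts of the pinned layer, completed to $d$ points by the non-contacts with the largest labels.

Let $I$ be a set of $d$ sample points. Say that a further point *conforms* to $I$ if it lies in the pinned layer of $I$ and its label is smaller than the labels of all non-contacts in $I$. Almost surely, $I$ is the basis if and only if all the other points conform to it. Necessity follows from Theorem 1(ii). For sufficiency, the layer of $I$ is then pinned for the whole sample, and it gains no contacts because their number in each piece is fixed.

Let $W$ be the conditional probability, given $I$, that a new point does not conform. Exactly one set is the basis, so

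$$\binom nd\,\mathsf E[(1-W)^{n-d}]=1\qquad\text{for all }n\ge d.$$

These moments determine the law of $W$, and they are matched by the density $d\,w^{d-1}$ on $[0,1]$. The violation probability of the layer of $I$ is at most $W$. Therefore

$$\mathsf P^N\{\mathsf V>\varepsilon\}\le\binom Nd\int_\varepsilon^1(1-w)^{N-d}\,d\,w^{d-1}\,\mathrm dw,$$

and this expression equals the right-hand side of (2).

If $y=u^2$, every triple has $D>0$. The triples $T_j$ then show that all knots have sign $+$ and that the contacts of piece $m$ have signs $+,-,+$. The last contact of each piece and the first of the next have opposite signs, so no contact is shared. There are exactly $d$ contacts and the labels play no role. Hence $\mathsf V=W$ and equality holds. ∎

### D. Proof of Theorem 3

We first isolate the geometric property that is needed.

*Definition 4:* A class $\mathcal G$ of continuous functions on a compact interval has a *sliding peak* if there are

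- a set $\mathcal K\subseteq\mathcal G$ that is compact in the uniform norm;
- a continuous arc $(g_t)_{t\in J}$ in $\mathcal K$, where $J$ is a compact interval with an interior point $t_0$;
- finitely many interior inputs $z_i$ and $v_i$, a number $\eta>0$, a sign $e$, and a continuous map $\zeta$ from $J$ to interior inputs,

such that:

(S1) every $g\in\mathcal G$ whose graph passes within $\eta$, in both coordinates, of each point $(z_i,g_{t_0}(z_i))$ belongs to $\mathcal K$;

(S2) the members of $\mathcal K$ that agree with $g_{t_0}$ at all the $v_i$ are exactly the $g_t$;

(S3) for each $s\in J$, the function $t\mapsto e\,g_t(\zeta(s))$ is strictly increasing for $t\le s$ and strictly decreasing for $t\ge s$. ∎

*Lemma 4:* A sliding peak implies conclusions (a) and (b).

*Proof:* The requirements $g(v_i)=g_{t_0}(v_i)$ and $|g(z_i)-g_{t_0}(z_i)|\le\eta/2$ amount to a fixed number of one-sided inequalities, which we call the *frame*. Given $M\ge3$, choose $s_1<\dots<s_M$ so close to $t_0$ that each $g_{s_k}$ satisfies the frame.

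For $1<k<M$, property (S3) and the intermediate value theorem give $s\in(s_{k-1},s_{k+1})$ with $g_{s_{k-1}}(\zeta(s))=g_{s_{k+1}}(\zeta(s))$. The inequality

$$e\,g(\zeta(s))\le e\,g_{s_{k+1}}(\zeta(s))$$

fails for $g=g_t$ exactly when $s_{k-1}<t<s_{k+1}$. Call it *cut* $k$. Taking $s$ at the endpoints of $J$ gives cuts $1$ and $M$, which fail exactly for $t<s_2$ and for $t>s_{M-1}$. Every $g_t$ fails some cut, and $g_{s_k}$ fails only cut $k$.

Put $H=\eta+\max_{g\in\mathcal K}\|g\|_\infty$. Represent each inequality $g(u)\le r$ by the point $(u,r-H)$, and each inequality $g(u)\ge r$ by $(u,r+H)$. For $g\in\mathcal K$, the inequality holds exactly when the layer $(g,H)$ contains its point. Surround each point by a square of radius $\rho$. We claim that $\gamma,\rho>0$ can be chosen so that:

(A) no layer with $g\in\mathcal G$ and $h\le H+2\gamma$ meets all the squares;

(B) the layer $(g_{s_k},H+\gamma)$ contains all the squares except that of cut $k$.

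Suppose that, along a sequence $\rho\to0$, layers with $h\le H+\rho$ meet all the squares. Their central lines satisfy each inequality up to $2\rho$, at an input within $\rho$ of the prescribed one. By the intermediate value theorem and (S1), they eventually belong to $\mathcal K$. A uniform limit then satisfies the frame and all the cuts, contradicting (S2). So there is $\gamma$ for which (A) holds for all small $\rho$. Property (B) follows by continuity on decreasing $\rho$.

Take a mixture of the uniform laws on the squares. Share weight $1/2$ equally among the frame squares, and give weight $1/(2M)$ to each cut. With probability tending to one, all frame squares are sampled.

For (a), let $M=\lfloor N/(4\ln N)\rfloor$. All cuts are sampled except with probability at most $Me^{-N/(2M)}\le1/N$. Then $h^*\ge H+2\gamma$ by (A). A subset of fewer than $M$ points omits a cut, so its optimal half-width is at most $H+\gamma$ by (B).

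For (b), let $M=\lceil N/\ln N\rceil$. The number of unsampled cuts has mean $M(1-1/(2M))^N=N^{1/2+o(1)}$. Its variance is at most its mean, since the events of being unsampled are pairwise negatively correlated. So with probability tending to one some cut is unsampled, and $h^*\le H+\gamma$. A feasible layer with $h\le h^*+\gamma$ meets all the frame squares. By (A) it misses the whole square of some cut. Thus $\mathsf V\ge1/(2M)\ge(\ln N)/(3N)$ for large $N$. ∎

It remains to obtain a sliding peak from the hypotheses of Theorem 3.

*Step 1: peaks occur on an open set of parameters.* Let $F$ be the map (4), and define a vector field $X$ on $O$ by

$$X\cdot\xi=\det(\nabla F_1,\dots,\nabla F_{n-1},\xi),\qquad\xi\in\mathbb R^n.\tag{8}$$

The arc of Definition 3 is part of a trajectory of $X$. Put $\psi(\theta,u)=X(\theta)\cdot\nabla_\theta g_\theta(u)$. Then $\psi(\cdot,v_n)$ changes sign along that arc. Among all $(\theta,u)\in O\times(-1,1)$ at which $\psi(\cdot,u)$ has a zero of odd order along a nonconstant trajectory, choose one with the least order $k$.

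Near the chosen $\theta$, use analytic coordinates $(t,w)$ with $w=(F_1,\dots,F_{n-1})$ and $X=\partial_t$. By the Weierstrass preparation theorem, $\psi$ is locally a nonvanishing function $E$ times a real monic polynomial of degree $k$ in $t$. For all nearby $(w,u)$ this polynomial has a nearby real root of odd multiplicity. By minimality, that multiplicity is $k$. Hence

$$\partial_tg_{(t,w)}(u)=E(t,w,u)\,\big(t-\tau(w,u)\big)^k,\tag{9}$$

where $\tau$ is analytic, being a multiple of a coefficient of the polynomial.

If $\partial_u\tau$ vanished identically, then $\partial_tg$ would vanish for all $u$ at the parameter $(\tau(w),w)$. This contradicts linear independence. So $(w,u)\mapsto(\tau(w,u),w)$ is a diffeomorphism from some open set onto a nonempty open set $O'\subseteq O$.

*Step 2: finitely many observations localize the central line.* We use three facts from [9, Chs. 3–4]. The finite members of a definable family of sets have bounded cardinality. A definable set is a finite disjoint union of cells, each a manifold whose frontier has smaller dimension. Definable maps do not increase dimension, and injective ones preserve it.

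By analyticity and the first fact, there is $K\ge n$ such that two members of $\mathcal G$ that agree at $K$ points of $[-1,1]$ are equal. For increasing $K$-tuples $z$ in $(-1,1)$ and $\theta\in\Theta$, let

$$\Phi(z,\theta)=(z,g_\theta(z_1),\dots,g_\theta(z_K)).$$

The image $\Sigma$ has dimension at most $K+n$. Decompose it into cells, and let $\Sigma_0$ be the union of the cells of dimension less than $K+n$ and the frontiers of all the cells. Then $\dim\Sigma_0<K+n$. Near any point of $\Sigma\setminus\Sigma_0$, the set $\Sigma$ coincides with a single cell of dimension $K+n$.

Choose $\theta\in O'$ and $z$ such that the vectors $\nabla_\theta g_\theta(z_i)$ span $\mathbb R^n$. Then $\Phi$ is injective on a small box around $(z,\theta)$. The image of the box has dimension $K+n$, so it contains a point $\Phi(z,\theta_0)\notin\Sigma_0$ with $\theta_0\in O'$, where we have renamed $z$. By invariance of domain, $\Phi$ maps neighborhoods of $(z,\theta_0)$ onto neighborhoods of this point in $\Sigma$.

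Write $\theta_0=(t_0,w_0)$. Take a small compact box $Q=J\times B$ around it, and set $\mathcal K=\{g_\theta:\theta\in Q\}$ and $g_t=g_{(t,w_0)}$. For small $\eta$, a function as in (S1) agrees at $K$ inputs with a member of $\mathcal K$, and so equals it. Property (S2) holds with $v_1,\dots,v_{n-1}$, by the definition of $w$. Property (S3) follows from (9) on defining $\zeta$ by $\tau(w_0,\zeta(s))=s$. Lemma 4 completes the proof. ∎

## IV. EXAMPLES

### A. Rectifiers with and without the direct term

The experiments of [8] use $N=1250$ observations, $p=10$ sigmoids and confidence $1-10^{-6}$. They yield *a-posteriori* bounds of $7.1\%$ and $9.7\%$. With ten rectifiers and the direct term, Theorem 2 applies with $d=23$ and gives $4.4\%$ at the same confidence, before any data are seen. The widths of the two models may of course differ.

The direct term cannot be dropped in general. Consider the class $c+\alpha_1(a_1u+b_1)_++\alpha_2(a_2u+b_2)_+$, with the inputs rescaled to $[-5,6]$. If a member has two knots and three nonzero slopes, its two units face each other, and the middle slope is the sum of the outer ones.

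Let $\mathcal K$ consist of the members with knots within $1/2$ of $-2$ and of $3$, slopes in $[1/2,5/2]$, and $|g(0)|\le1$. Those passing through $(-4,-6)$, $(-3,-5)$, $(0,0)$ and $(5,8)$ are exactly

$$g_t(u)=\min\big\{\max\{u-2,(1+t)u\},\ 8+t(u-5)\big\},\qquad0.9\le t\le1.1.$$

This is (S2), and (S3) holds with $e=1$ and $\zeta(s)=8-5s$. For (S1), take $t_0=1$ and a small $\eta$. By Lemma 1, the inputs $-2.4,-2,-1.6$ and $2.6,3,3.4$ locate the two knots. The inputs $-4,-3,0,1,4,5$ then control the slopes and $g(0)$. By Lemma 4, conclusions (a) and (b) hold for this class.

### B. Reduction to a single unit

The remaining subsections prove Corollary 1. Replace $\sigma$ by $\tanh$, which gives the same class, and write each sinusoid as $A\sin\omega u+B\cos\omega u$. Both classes are analytic and definable. Let $O$ be the set where all amplitudes are nonzero and the $a_k$, respectively the $\omega_k$, are positive and distinct, with $\omega_k<\Omega$.

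The partial derivatives are linearly independent on $O$. For sinusoids, this follows from the independence of the functions $e^{\pm\mathrm i\omega_ku}$ and $ue^{\pm\mathrm i\omega_ku}$. For networks, consider a vanishing real combination. Unit $k$ contributes $A\tanh(a_ku+b_k)+(B+Cu)\tanh'(a_ku+b_k)$. The unit with the largest $a_k$ has a non-real pole that no other unit shares. The double pole there gives $B=C=0$, and the simple pole then gives $A=0$. Induction removes the other units.

Folding is preserved by changes of parameters and by invertible lower triangular linear changes of $(F_1,\dots,F_n)$. It also persists, along a nearby arc, under perturbations that are small in $C^2$ on compact sets, because the trajectories of (8) vary continuously.

Write $n=r+3$. Let $G_{\theta'}$, $\theta'\in\mathbb R^r$, be the model with $p-1$ units, and let $k_\xi$, $\xi\in\mathbb R^3$, be the last unit. Thus $r=3p-2\ge4$ for networks and $r=3p-3\ge0$ for sinusoids. For distinct $v_i$, replace the values in (4) by the divided differences $\Delta_jg=g[v_1,\dots,v_{j+1}]$, $0\le j<n$. Apply them to

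$$g(u)=\delta^{1/2-r}\,G_{\theta'}(\delta u)+k_\xi(u),$$

and multiply $\Delta_jg$ by $\delta^{r-j-1/2}$ when $j<r$. As $\delta\to0$, the resulting map converges, in $C^2$ on compact sets, to

$$(\theta',\xi)\mapsto\Big(\big(G_{\theta'}^{(j)}(0)/j!\big)_{j<r},\ \Lambda k_\xi\Big),\qquad\Lambda:=(\Delta_r,\Delta_{r+1},\Delta_{r+2}).$$

The Jacobian of the first block is a nonzero multiple of the Wronskian at $0$ of the partial derivatives of $G_{\theta'}$. Independent analytic functions have a Wronskian that is not identically zero, and the classes are invariant under translation of $u$. So this block is a local diffeomorphism at some $\theta'$ with nonzero amplitudes and distinct positive slopes or frequencies. It is absent if $r=0$.

It therefore suffices to show that $\xi\mapsto\Lambda k_\xi$ folds along an arc with nonzero amplitude and with $a>0$, respectively $0<\omega<\Omega$. For small $\delta$, the corresponding arc of the full model lies in $O$.

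### C. Sigmoid networks

Let $k_\xi(u)=\alpha\tanh(au+b)$ and $f=\tanh^{(r)}$. As the $v_i$ tend to $0$, the map $\Lambda k_\xi$ converges, up to constant factors, to

$$\big(\alpha a^rf(b),\ \alpha a^{r+1}f'(b),\ \alpha a^{r+2}f''(b)\big).$$

On an interval of values of $b$ where $ff'\ne0$, take $a=|f/f'|$ and $\alpha=1/(a^rf)$. The first two components are then constant and have rank two, and the third equals $R=ff''/(f')^2$. We need such an interval on which $R$ is not monotone.

We have $\tanh^{(j)}=P_j(\tanh)$, with $P_1=1-x^2$ and $P_{j+1}=(1-x^2)P_j'$. By Rolle's theorem, $P_j$ has degree $j+1$ and $j+1$ simple roots in $[-1,1]$, including $\pm1$. So each real zero $b_0$ of $f$ is the only one between two consecutive zeros $b_-<b_+$ of $f'$. At $b_\pm$ we have $ff''<0$, and hence $R\to-\infty$ there.

Suppose that $f''(b_0)\neq0$ for some zero $b_0$. Then $R$ changes sign at $b_0$. On one side it leaves $0$, becomes positive and later tends to $-\infty$, as required.

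Otherwise $P_r$ divides $P_{r+2}$, and by parity $f''/f=A\tanh^2+B$ for constants $A,B$. As $b\to\infty$ we have $f''/f\to4$, so $A+B=4$. At $b=\mathrm i\pi/2+z$, where $\tanh b=\coth z$,

$$f''/f=(r+1)(r+2)z^{-2}+O(z^{r-1}),\qquad\tanh^2b=z^{-2}+\tfrac23+O(z^2).$$

Thus $A=(r+1)(r+2)$ and $B=-2A/3$. This gives $A=12$ and $r=2$, contradicting $r\ge4$.

### D. Sinusoids

Choose the $v_i$ so that their mutual distances are all different. Write $\Lambda k=\sum_i\lambda_ik(v_i)$, where the vectors $\lambda_i$ span $\mathbb R^3$. Put

$$\nu(\omega)=\Lambda(\sin\omega u)\times\Lambda(\cos\omega u)=\sum_{i<j}(\lambda_i\times\lambda_j)\sin\omega(v_i-v_j).$$

The sines on the right are linearly independent, and the vectors $\lambda_i\times\lambda_j$ span $\mathbb R^3$. Hence $\nu_1,\nu_2,\nu_3$ are linearly independent on every interval.

Take a subinterval of $(0,\Omega)$ where $\nu_3\ne0$. There, the first two components $x=(x_1,x_2)$ of $\Lambda k_\xi$ can replace $(A,B)$ as parameters. The third component is $x\cdot\Gamma(\omega)$, where $\Gamma=-(\nu_1,\nu_2)/\nu_3$.

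The curve $\Gamma$ is not contained in a straight line, so some $\omega'<\omega''<\omega'''$ have non-collinear images. Choose $x\neq0$ orthogonal to $\Gamma(\omega''')-\Gamma(\omega')$. Then $x\cdot\Gamma$ takes equal values at $\omega'$ and $\omega'''$, and a different value at $\omega''$. The map folds, and Corollary 1 is proved. ∎
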